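\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}

\title{Widening Cones for Linear Recurrences\\ with Several Simple Dominant Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positivity of a solution of a linear recurrence with polynomial coefficients can be proved by induction, using positive cones that the recurrence operator sends each into the next.

Consider a recurrence of Poincar\'e type whose dominant eigenvalues are simple, one of them being positive. Ibrahim (2025) proved that such cones exist for large $n$ when the eigenvalues of the operator have distinct limits and the one tending to the positive dominant eigenvalue exceeds the others in modulus, by a gap that is large compared with their variation in one step.

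We give a short, self-contained proof of this theorem. The cones are defined by inequalities read off the characteristic polynomial, and they widen slightly at each step. The widening absorbs the variation of the operator, so no gap is needed. In the same class of recurrences, it suffices that this eigenvalue bounds the moduli of the others up to an error $O(n^{-2})$.
\end{abstract}

\section{Introduction}

A \emph{P-finite} sequence of order $d$ is a solution of a recurrence
\begin{equation}\label{rec}
p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n,\qquad n\in\N,
\end{equation}
with polynomial coefficients. We take $p_i\in\Q[n]$, with $p_d$ nonzero on $\N$. The \emph{Positivity Problem} asks, given \eqref{rec} and rational values $u_0,\dots,u_{d-1}$, whether $u_n\ge0$ for every $n$.

\medskip\noindent\textbf{Decidability:}
The problem is hard already for constant coefficients. Ouaknine and Worrell decided that case up to order $5$ and tied order $6$ to open questions of Diophantine approximation~\cite{OW}. Their analysis turns on the \emph{dominant eigenvalues}, that is, the characteristic roots of largest modulus. For polynomial coefficients, the same role is played by the dominant eigenvalues of the limit recurrence, when there is one.

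\medskip\noindent\textbf{Previous works:}
Gerhold and Kauers searched for inductive proofs of positivity by quantifier elimination~\cite{GK}, and Kauers and Pillwein gave termination criteria in orders up to $3$~\cite{KP}. Ibrahim and Salvy treated all orders, for a unique simple dominant eigenvalue and generic initial conditions~\cite{IS1,IS2}. Their induction hypothesis is membership in a cone contracted by the limit matrix. By a theorem of Vandergraft~\cite{V}, there is no such cone when several eigenvalues are dominant.

Ibrahim overcame this obstacle by letting the cone depend on $n$~\cite{I}. The main theorem of that work, restated below as Corollary~\ref{cor}, gives cones $K_n$ with $A(n)K_n\subset K_{n+1}$, where $A(n)$ is the recurrence operator. Its proof builds Vandergraft's cone on a Jordan basis of each $A(n)$. It bounds from below, in terms of the spectral gap, the distance from the image of a section of the cone to the boundary. It then compares this distance with the motion of the basis, in a norm depending on $n$. We know of no other proof in the literature. More recently, Hagihara used scaled differences $u_{n+1}-S(n)u_n$ to treat further recurrences with several or multiple dominant eigenvalues, mainly of order $3$~\cite{H}.

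\medskip\noindent\textbf{Contribution:}
We prove Ibrahim's theorem without using the spectral gap. The coefficients of the recurrence are rational functions with finite limits, so the cones move by only $O(n^{-2})$ in one step. This is summable. We can therefore increase their aperture at every step by more than they move, and still keep it small. Moreover, we describe the cones by inequalities whose coefficients come from factors of the characteristic polynomial, and only the linear forms attached to dominant eigenvalues depend on $n$. No Jordan basis, distance to a boundary or varying norm is left in the argument.

The resulting Theorem~\ref{main} is also stronger. It assumes that the dominant eigenvalues of the limit are simple, that one of them is positive, and that the corresponding eigenvalue of $A(n)$ bounds the moduli of the others up to $O(n^{-2})$. The gap condition of~\cite{I} and its assumptions on the non-dominant eigenvalues are not needed.

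Several ingredients are borrowed. The use of a sequence of cones is from~\cite{I}. The shape of the cones, and the small parameter $\varepsilon$ below, go back to Vandergraft~\cite{V}. Treating the variation of the eigenvectors as a summable error is the idea behind Levinson's asymptotic theorem~\cite{L} and its discrete version by Benzaid and Lutz~\cite{BL}. Our linear forms are iterated scaled differences, akin to those of~\cite{H}. The proof of Theorem~\ref{main} uses no result from these works.

\medskip
Section~\ref{sec:cones} fixes the notation and Section~\ref{sec:construction} constructs the cones. Section~\ref{sec:main} proves the theorem and its consequence for decidability. Section~\ref{sec:examples} gives two examples.

\section{Recurrences and Cones}\label{sec:cones}

\subsection{Vector Form}
With $U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T}$, the recurrence reads $U_{n+1}=A(n)U_n$, where $A(n)$ is the companion matrix of
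\[
P_n(X)=X^d-\sum_{j<d}\frac{p_j(n)}{p_d(n)}X^j .
\]
We assume that the recurrence is of \emph{Poincar\'e type}: $A(n)$ has a finite limit $A$, which is the companion matrix of $P=\lim P_n$. We also assume $d\ge2$. (For $d=1$, the half-line $\R_{\ge0}$ is preserved as soon as $A(n)\ge0$.)

\subsection{Dominant Eigenvalues}\label{sec:eig}
Let $\lambda_1,\dots,\lambda_d$ be the roots of $P$, repeated according to multiplicity, the dominant ones being $\lambda_1,\dots,\lambda_v$. Throughout Sections~\ref{sec:construction} and~\ref{sec:main} we assume that
\begin{equation}\label{S}
\lambda_1,\dots,\lambda_v\text{ are simple}\qquad\text{and}\qquad\lambda_1>0 .
\end{equation}
The coefficients of $P_n$ are analytic functions of $1/n$ near $0$. By the implicit function theorem, for $i\le v$ and large $n$, the polynomial $P_n$ has exactly one root $\lambda_{i,n}$ near $\lambda_i$, and this root is analytic in $1/n$. By uniqueness $\lambda_{1,n}$ is real, and it is positive for large $n$. We write
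\[
V=(1,\lambda_1,\dots,\lambda_1^{d-1})^{\mathsf T}
\]
for the positive eigenvector of $A$ associated with $\lambda_1$.

\subsection{Cones}
Cones are convex. A cone $K\subset\R^d$ is \emph{proper} if it is closed, has nonempty interior $K^\circ$, and satisfies $K\cap(-K)=\{0\}$. It is \emph{positive} if it lies in $\R_{\ge0}^d$. A matrix $M$ \emph{contracts} $K$ if $M(K\setminus\{0\})\subset K^\circ$.

\section{Sequence of Widening Cones}\label{sec:construction}

\subsection{Linear Forms}
To a polynomial $F=\sum_{j<d}f_jX^j\in\C[X]$ we attach the linear form $\langle F,x\rangle=\sum_{j<d}f_jx_j$, where $x=(x_0,\dots,x_{d-1})^{\mathsf T}$. If $M$ is the companion matrix of a monic polynomial $R$ of degree $d$, then
\begin{equation}\label{shift}
\langle F,Mx\rangle=\langle XF\bmod R,\;x\rangle .
\end{equation}
Indeed, for the monomials $F=X^j$ this is the definition of $M$.

Fix $\varepsilon>0$ such that $|\lambda_i|+\varepsilon<\lambda_1$ for all $i>v$, and set
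\[
F_{i,n}=\begin{cases}
P_n/(X-\lambda_{i,n}), & 1\le i\le v,\\[2pt]
\varepsilon^{-i}(X-\lambda_1)\cdots(X-\lambda_{i-1}), & v<i\le d.
\end{cases}
\]
Let $\ell_{i,n}=\langle F_{i,n},\cdot\,\rangle$, and denote by $F_i$ and $\ell_i$ the limits as $n\to\infty$. The form $\ell_{1,n}$ is real, and $\ell_{i,n}=\ell_i$ for $i>v$. With the convention $\ell_{d+1}=0$, identity \eqref{shift} gives
\begin{align}
\ell_{i,n}(A(n)x)&=\lambda_{i,n}\,\ell_{i,n}(x), && i\le v,\label{dom}\\
\ell_i(Ax)&=\lambda_i\,\ell_i(x)+\varepsilon\,\ell_{i+1}(x), && i>v.\label{sub}
\end{align}
The coefficients of $F_{i,n}$ are analytic in $1/n$, and $\frac1n-\frac1{n+1}=O(n^{-2})$. Hence
\begin{equation}\label{slow}
\ell_{i,n+1}-\ell_{i,n}=O(n^{-2}),\qquad 1\le i\le d.
\end{equation}

For $i\le v$, all the $F_k$ vanish at $\lambda_i$ except $F_i$, which takes the value $P'(\lambda_i)\ne0$. Since $F_{v+1},\dots,F_d$ have distinct degrees, the forms $\ell_1,\dots,\ell_d$ are linearly independent. Evaluation at $\lambda_1$ also gives
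\begin{equation}\label{axis}
\ell_1(V)=P'(\lambda_1)>0,\qquad \ell_2(V)=\dots=\ell_d(V)=0,
\end{equation}
where the sign holds because $\lambda_1$ is the largest real root of the monic polynomial $P$.

\subsection{Construction of the Cones}
For a parameter $t>0$ and $n>t^{-2}$, define the \emph{aperture} $t_n=t-1/\sqrt n$ and the cone
\begin{equation}\label{cone}
K_n=\bigl\{x\in\R^d \;\bigm|\; |\ell_{i,n}(x)|\le t_n\,\ell_{1,n}(x)\ \text{ for } 2\le i\le d\bigr\}.
\end{equation}
Let $S_n=\{x\in K_n\mid \ell_{1,n}(x)=1\}$ be its section.

\begin{proposition}\label{pos}
Assume \eqref{S} and fix $t>0$ small enough. For large $n$, the cone $K_n$ is proper and positive, and it is generated by $S_n$. The sets $S_n$ are uniformly bounded, and the cones $K_n$ contain a fixed ball centered at $V$.
\end{proposition}

\begin{proof}
Let $L_n$ be the matrix with rows $\ell_{1,n},\dots,\ell_{d,n}$. Its limit $L$ is invertible, so $L_n$ is invertible for large $n$. In particular $\ell_{1,n}>0$ on $K_n\setminus\{0\}$, and $S_n$ generates $K_n$. Moreover $S_n\subset L_n^{-1}D$, where
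\[
D=\{z\in\C^d\mid z_1=1,\ |z_2|,\dots,|z_d|\le t\}.
\]
By \eqref{axis}, $L^{-1}(1,0,\dots,0)^{\mathsf T}$ is a positive multiple of $V$. So, for small $t$, all coordinates of the vectors of the compact set $L^{-1}D$ have positive real part. As $L_n^{-1}\to L^{-1}$, the same holds for $L_n^{-1}D$ when $n$ is large, and these sets are uniformly bounded. Thus the $S_n$ are uniformly bounded and $K_n$ is positive, which implies $K_n\cap(-K_n)=\{0\}$.

The cone is closed and convex by its definition. By \eqref{axis}, the strict inequalities $|\ell_i|<t\,\ell_1$, $2\le i\le d$, hold on a closed ball centered at $V$. By compactness, this ball lies in $K_n$ for large $n$.
\end{proof}

\section{Several Simple Dominant Eigenvalues}\label{sec:main}

\begin{theorem}\label{main}
Let $A(n)\in\Q(n)^{d\times d}$ be a companion matrix with a finite limit whose dominant eigenvalues $\lambda_1,\dots,\lambda_v$ are simple, with $\lambda_1>0$. Assume that
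\begin{equation}\label{W}
|\lambda_{i,n}|\le\lambda_{1,n}+O(n^{-2}),\qquad 2\le i\le v .
\end{equation}
Then the proper positive cones of Proposition~\ref{pos} satisfy $A(n)K_n\subset K_{n+1}$ for all large $n$. If moreover $|\lambda_{i,n}|<\lambda_{1,n}$ for $2\le i\le v$ and large $n$, then $A(n)$ also contracts $K_n$ for large $n$.
\end{theorem}

\begin{proof}
Let $x\in S_n$ and $y=A(n)x/\lambda_{1,n}$. It suffices to show that $y\in K_{n+1}$. Both vectors are bounded independently of $n$, so the estimates below are uniform in $x$.

By \eqref{dom} and \eqref{W}, we have $\ell_{1,n}(y)=1$ and
\begin{equation}\label{e1}
|\ell_{i,n}(y)|\le\frac{|\lambda_{i,n}|}{\lambda_{1,n}}\,t_n\le t_n+O(n^{-2}),\qquad 2\le i\le v.
\end{equation}
Since $y=Ax/\lambda_1+o(1)$ and $t_n\to t$, identity \eqref{sub} gives, for large $n$,
\begin{equation}\label{e2}
|\ell_{i,n}(y)|\le\frac{|\lambda_i|+\varepsilon}{\lambda_1}\,t+o(1)<t_n,\qquad v<i\le d.
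\end{equation}
By \eqref{slow}, replacing $\ell_{i,n}$ with $\ell_{i,n+1}$ changes each of these values by $O(n^{-2})$. Hence, for $2\le i\le d$,
\[
t_{n+1}\,\ell_{1,n+1}(y)-|\ell_{i,n+1}(y)|\;\ge\; t_{n+1}-t_n-O(n^{-2}).
\]
The right-hand side is positive for large $n$, because $t_{n+1}-t_n\sim\frac12n^{-3/2}$. Thus $y\in K_{n+1}$.

If $|\lambda_{i,n}|<\lambda_{1,n}$ for $2\le i\le v$, then \eqref{e1} and \eqref{e2} give $|\ell_{i,n}(y)|<t_n\ell_{1,n}(y)$ for all $i\ge2$, so that $y\in K_n^\circ$.
\end{proof}

Ibrahim's theorem is a special case. We state it with its original numbering of the eigenvalues, in which multiple ones are listed once.

\begin{corollary}[{\cite[Theorem~3]{I}}]\label{cor}
Let $A(n)\in\Q(n)^{d\times d}$ be the companion matrix of
\[
\prod_{i=1}^{v}(X-\lambda_{i,n})\prod_{i=v+1}^{k}(X-\lambda_{i,n})^{m_i}.
\]
Suppose that
\begin{enumerate}
\item[(i)] $\lambda_{1,n}\ge|\lambda_{i,n}|$ for $i\ne1$ and large $n$;
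\item[(ii)] the $\lambda_{i,n}$ have distinct limits $\lambda_i$, with $\lambda_1=|\lambda_2|=\dots=|\lambda_v|>|\lambda_j|$ for $j>v$;
\item[(iii)] $\max_{i\le k}|\lambda_{i,n}-\lambda_{i,n+1}|=o\bigl(\lambda_{1,n}-\max_{2\le j\le v}|\lambda_{j,n}|\bigr)$.
\end{enumerate}
Then there are proper positive cones $K_n$ with $A(n)K_n\subset K_{n+1}$ for all large $n$.
\end{corollary}

\begin{proof}
By (ii), $A(n)$ converges and the dominant eigenvalues of its limit are simple. As $d\ge2$, there is a second limit $\lambda_2\neq\lambda_1$ with $|\lambda_2|\le\lambda_1$, so $\lambda_1>0$. Condition (i) implies \eqref{W}, and Theorem~\ref{main} applies. Condition (iii) is not used.
\end{proof}

\begin{remark}\label{test}
Condition \eqref{W} is easy to test. Write $P_n=P+Q/n+O(n^{-2})$ and $a_i=-Q(\lambda_i)/(\lambda_iP'(\lambda_i))$ for $i\le v$. Then $\lambda_{i,n}=\lambda_i(1+a_i/n+O(n^{-2}))$, so \eqref{W} is equivalent to $\operatorname{Re}a_i\le a_1$ for $2\le i\le v$. For this class of recurrences, these comparisons of algebraic numbers replace the ordering of eigenvalues by Puiseux expansions in~\cite[\S4]{I}.
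\end{remark}

\begin{remark}
Rationality in $n$ is assumed in~\cite[Theorem~3]{I}, but it is not essential there. Our computation also covers arbitrary real coefficients satisfying (i)--(iii), with $v\ge2$. Let $\delta_n$ be the left-hand side of (iii), and let $\gamma_n=1-\max_{2\le i\le v}|\lambda_{i,n}|/\lambda_{1,n}$, which tends to $0$. The coefficients of $F_{i,n}$ are polynomials in the eigenvalues, so \eqref{slow} holds with $O(\delta_n)$. Take the constant aperture $t_n=t$. Then \eqref{e1} and \eqref{e2} give $|\ell_{i,n}(y)|\le(1-\gamma_n)t$ for $i\ge2$. The final margin becomes $t\gamma_n-O(\delta_n)$, which is nonnegative for large $n$ by (iii).
\end{remark}

The cones are explicit, so the decidability result of~\cite[Proposition~4]{I} follows as well. That result assumes that $U_n/\|U_n\|$ converges to $V/\|V\|$; a subsequence is enough.

\begin{proposition}
Let $(u_n)$ be a solution of \eqref{rec} with rational initial conditions, where $A(n)$ satisfies \eqref{S} and \eqref{W}. If $V/\|V\|$ is an accumulation point of $U_n/\|U_n\|$, then the positivity of $(u_n)$ is decidable.
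\end{proposition}

\begin{proof}
The $\lambda_i$ are algebraic. We can thus compute suitable rational values of $\varepsilon$ and $t$ and, for each $i\le v$, a closed disc with rational data that contains $\lambda_i$ in its interior and no other root of $P$.

The proofs of Proposition~\ref{pos} and Theorem~\ref{main} do not use that $n$ is an integer. So there is $N\in\N$ such that the following holds for all real $n\ge N$: we have $p_d(n)\ne0$ and $t_n>0$, the $i$th disc contains exactly one root $\lambda_{i,n}$ of $P_n$, the root $\lambda_{1,n}$ is real, $K_n\subset\R^d_{\ge0}$, and $A(n)K_n\subset K_{n+1}$. For a given $N$, this is a first-order sentence over the ordered field $\R$ with algebraic constants. Such sentences are decidable~\cite{T}, so a valid $N$ is found by trying $N=1,2,\dots$

Now compute $U_0,U_1,\dots$ in turn. If a negative coordinate appears, the sequence is not positive. If before that we reach $n\ge N$ with $U_n\in K_n$, then the sequence is positive, by induction. One of these events occurs: for large $n$ the cones contain a fixed ball centered at $V$, and infinitely many $U_n$ have a positive multiple in this ball.
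\end{proof}

\section{Examples}\label{sec:examples}

In both examples, $c_n=1/(n+1)$.

\medskip\noindent$\bullet$ \emph{A recurrence without a gap.} Consider
\[
u_{n+3}=(1+c_n)(u_{n+2}-u_{n+1})+u_n,\qquad U_0=(1,1,2)^{\mathsf T}.
\]
Here $P_n=(X-1)(X^2-c_nX+1)$. Its roots tend to $1,i,-i$ and all have modulus $1$. Condition (iii) fails, whereas Theorem~\ref{main} applies.

With the increasing aperture $t_n=\frac12\sqrt{2-c_n}$, the cones \eqref{cone} even work from $n=0$. They are given by
\[
x_0-c_nx_1+x_2\;\ge\;\sqrt{\frac{2+c_n}{2-c_n}\,(x_0-2x_1+x_2)^2+(x_2-x_0)^2}.
\]
The right-hand side is at least $x_0-2x_1+x_2$, so $x_1\ge0$ on $K_n$. As $c_n$ decreases, it follows that $K_n\subset K_{n+1}$. By \eqref{dom}, $A(n)$ preserves $\ell_{1,n}$, $|\ell_{2,n}|$ and $|\ell_{3,n}|$, hence $A(n)K_n\subset K_n\subset K_{n+1}$. Finally $U_0\in K_0$, since both sides equal $2$. Therefore $U_n\in K_n$ and $u_{n+1}\ge0$ for all $n$, and the sequence is positive.

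\medskip\noindent$\bullet$ \emph{The error term in \eqref{W} cannot be $O(1/n)$.} Take $P_n=(X-1)(X+1+c_n)$. Every solution satisfies
\[
u_{n+1}-u_n=(-1)^n(n+1)(u_1-u_0),
\]
so it is constant or unbounded in both directions. The matrices $A(n)$ are invertible. Positive cones with $A(n)K_n\subset K_{n+1}$ for $n\ge N$ would thus force $K_N$ to lie on the line spanned by $(1,1)^{\mathsf T}$, and $K_N$ could not be proper.

\section{Conclusion}

For a recurrence of Poincar\'e type with simple dominant eigenvalues, one of them positive, the weak domination \eqref{W} is enough to obtain proper positive cones mapped each into the next. A summable increase of the aperture does the work that the spectral gap does in~\cite{I}. As in that work, termination of the resulting positivity test rests on an assumption about the direction of $U_n$, which we do not claim to be checkable. Multiple dominant eigenvalues, for which examples and partial results appear in~\cite{I,H}, are outside the scope of this proof.

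\begin{thebibliography}{11}

\bibitem{BL} Z.~Benzaid and D.~A. Lutz.
Asymptotic representation of solutions of perturbed systems of linear difference equations.
\emph{Stud. Appl. Math.}, 77(3):195--221, 1987.

\bibitem{GK} S.~Gerhold and M.~Kauers.
A procedure for proving special function inequalities involving a discrete parameter.
In \emph{Proc. ISSAC 2005}, pages 156--162.

\bibitem{H} F.~Hagihara.
Positivity proofs for third-order holonomic sequences via differences scaled by rational functions.
arXiv:2611.10920, 2026.

\bibitem{I} A.~Ibrahim.
Positivity proofs for linear recurrences with several dominant eigenvalues.
In \emph{Proc. ISSAC 2025}. arXiv:2503.14264.

\bibitem{IS1} A.~Ibrahim and B.~Salvy.
Positivity certificates for linear recurrences.
In \emph{Proc. SODA 2024}, pages 982--994.

\bibitem{IS2} A.~Ibrahim and B.~Salvy.
Positivity proofs for linear recurrences through contracted cones.
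arXiv:2412.08576, 2024.

\bibitem{KP} M.~Kauers and V.~Pillwein.
When can we detect that a P-finite sequence is positive?
In \emph{Proc. ISSAC 2010}, pages 195--201.

\bibitem{L} N.~Levinson.
The asymptotic nature of solutions of linear systems of differential equations.
\emph{Duke Math. J.}, 15:111--126, 1948.

\bibitem{OW} J.~Ouaknine and J.~Worrell.
Positivity problems for low-order linear recurrence sequences.
In \emph{Proc. SODA 2014}, pages 366--379.

\bibitem{T} A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 2nd edition, 1951.

\bibitem{V} J.~S. Vandergraft.
Spectral properties of matrices which have invariant cones.
\emph{SIAM J. Appl. Math.}, 16:1208--1222, 1968.

\end{thebibliography}
\end{document}
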